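\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Section}[1]{\emph{#1}. --}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Stot}{\Delta S^{\mathrm{tot}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\sT}{\sigma_{\mathrm{T}}}
\newcommand{\pC}{p_{\mathrm{C}}}

\begin{document}

\title{The Thermodynamic Cost of Learning One Sample at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A neuron usually meets its training samples one after another. We ask what
  this costs in the model of Goldt and Seifert, where each weight is an
  overdamped Brownian coordinate driven without feedback from the other weights.
  For $P$ randomly labelled samples, shown once each or drawn independently at
  random, we prove that a weight in a time-dependent single-well potential of
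  any shape must produce entropy at least of order $P$ to reach a fixed
  correlation with the Hebbian sum of the data, however slowly it is driven.
  Batch learning does this at a cost of order one. For a single pass, the
  penalty persists for all potentials with $o(\sqrt P)$ wells, and an explicit
  potential with $O(\sqrt P)$ wells removes it. Hence, in a large perceptron
  with random samples, identical synapses and no dominant weights, acquiring
  extensive information in one pass has efficiency $O(1/P)$ unless the synapses
  have at least of order $\sqrt P$ wells.
\end{abstract}

\maketitle

\Section{Introduction} Animals learn from a stream of events. A synapse is
exposed to the present input, and whatever it retains of earlier inputs has to
survive in its own fluctuating state while the next one is written. Stochastic
thermodynamics~\cite{seifert} makes it possible to ask whether this constraint
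has a price. Goldt and Seifert~\cite{gs} showed that the information which a
perceptron acquires about $P$ random labels cannot exceed the entropy produced by
its weights. Their bound is the same for batch learning, where all samples act
together, and for online learning, where they act one at a time. It never demands
more than $P\ln2$ for the whole network.

Particular online protocols are known to cost much more. Steady dissipation was
found in Ref.~\cite{gs2}, and was removed from the balance there by passing to
the excess heat. Tkachenko~\cite{tkachenko} found a large residual heat for
passive annealing one example at a time. The Landauer cost of stochastic gradient
descent grows with the number of steps because of the entropy of the data
consumed~\cite{dambrosia}. These results leave open whether a better protocol
would avoid the loss. General results, such as refined efficiency
bounds~\cite{su}, speed limits on information acquisition~\cite{kobayashi} and
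transport bounds that vanish for slow driving~\cite{aurell}, do not separate
online from batch learning.

Here we prove such a separation. It holds at every speed, and it is controlled by
the number of wells in the potential of a weight. With few wells, a network that
learns in one pass pays an entropy of order $P^2$ for what batch learning
achieves with order $P$. That multistability protects an integrator against noise
is an old idea~\cite{koulakov}. We find how much of it is needed, and what its
absence costs.

\Section{Learning task and model} We use the setting of Ref.~\cite{gs}, with
$k_{\mathrm B}=T=1$. A neuron with $N$ weights is given $P$ fixed samples
$\boldsymbol\xi^\mu\in\{\pm1\}^N$ with independent, equiprobable labels
$\sT^\mu=\pm1$. The signal for weight $n$ is $x_n^\mu\equiv\xi_n^\mu\sT^\mu$, so
each weight sees $P$ independent random signs. The stability of a sample and the
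probability that a fast readout predicts its label correctly are
\begin{equation}
  \label{eq:stability}
  \Delta^\mu\equiv\frac1{\sqrt N}\sum_n w_nx_n^\mu,\qquad
  \pC^\mu=\Big\langle\frac1{1+e^{-\Delta^\mu}}\Big\rangle .
\end{equation}
Brackets average over noise, labels and the order of presentation.

The weights start as independent standard Gaussians and obey
\begin{equation}
  \label{eq:langevin}
  \dot w_n=F_n\big(w_n,x_n^{\mu(t)},t\big)+\zeta_n(t),
\end{equation}
with $\avg{\zeta_n(t)\zeta_{n'}(t')}=2\delta_{nn'}\delta(t-t')$. The total force
$F_n$ includes both the confining force and the learning force. We take it to be
smooth on each of finitely many time intervals, with bounded $w$-derivatives of
all orders $\ge1$. It need not be linear, weak or slow.

Training consists of $M$ presentations with arbitrary prescribed durations,
during each of which $\mu(t)$ is constant. We treat two schedules. In a
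\emph{single pass}, each sample is shown once and $M=P$. Since $F_n$ may depend
on $n$ and $t$, it can then be tailored to all the samples, as long as it sees
one label at a time. In \emph{random replay}, the $M$ indices are drawn
independently and uniformly, and $M$ is arbitrary. The weights are evaluated at
the end of training.

A force has \emph{at most $K$ wells} if, for each $x$ and $t$, the real line can
be cut at no more than $K-1$ points, the barriers, so that on each piece the
potential $-\int F\,\dd w$ is first nonincreasing and then nondecreasing. Either
part may be empty. Wells can move, appear and merge, and their shapes and depths
are unrestricted.

\Section{Cost of online learning} Consider one weight and drop the index $n$. Its
thermodynamic cost is~\cite{gs}
\begin{equation}
  \Stot\equiv\Delta S(w)+\Delta Q ,
\end{equation}
the change in Shannon entropy of its marginal distribution plus the mean heat
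that it releases. It contributes to the mean stabilities through the correlations
$\avg{x^\mu w}$. We therefore measure what it has learnt by
\begin{equation}
  \label{eq:rho}
  \rho\equiv\frac{\sum_{\mu=1}^P|\avg{x^\mu w}|}{\sqrt{P\Var w}}\le1 .
\end{equation}
This is at least the correlation coefficient of $w$ with the Hebbian sum
$\mathcal F\equiv\sum_\mu x^\mu/\sqrt N$.

Our main result is the following. There is a universal constant $C$ such that,
for a single pass or for random replay, every force with at most $K$ wells obeys
\begin{equation}
  \label{eq:main}
  \rho^2P\le C\Big[\Stot+\big((K-1)M\big)^{2/3}+1\Big].
\end{equation}
Neither the duration of training nor the scale of the weight appears. For a
single well, $M$ drops out as well, and $\Stot\ge\rho^2P/C-1$ however often the
samples are replayed. For a single pass, the middle term is $o(P)$ whenever
$K=o(\sqrt P)$. A fixed correlation then costs at least a fixed fraction of
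$k_{\mathrm B}$ for every sample.

The proof is given in the Supplemental Material. A presentation of duration
$\Delta t$ singles out the diffusion length $\sqrt{\Delta t}$. A shift of the
weight by this length is costly, while a smaller shift is blurred by thermal
noise unless a barrier lies nearby. A synapse can avoid the blurring by gathering
its probability near its few barriers. Two independent copies of it then meet
often, and such meetings are limited by a second budget, the mean distance
between the copies at the end.

The exponent $2/3$ has a precedent in the coin problem~\cite{bgw,bgz}, where
Braverman, Garg and Zamir found that machines with few discrete states detect a
bias in $M$ tosses down to a threshold $M^{-1/3}$. Our weight has a continuum of
states, and even with one well it can reach any $\rho<1$. Inequality
\eqref{eq:main} bounds the entropy that it must produce to do so.

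\Section{Two model synapses} Both the cost $P$ and the threshold $\sqrt P$ are
attained in a single pass. First take the harmonic force $F=-w+A_\mu x^\mu$ and
show each sample for a time $1/P$. Let $\alpha\equiv P/N$. For any learning rate
$\nu>0$, suitable amplitudes $A_\mu$ leave the weight Gaussian with mean
$\nu\mathcal F$ and unit variance, and
\begin{equation}
  \label{eq:harmonic}
  \rho^2=\frac{\alpha\nu^2}{1+\alpha\nu^2},\qquad
  \Stot\le\frac{16\,\rho^2P}{1-\rho^2}.
\end{equation}
The least cost of a single pass with one well is thus of exact order $\rho^2P$
for $P^{-1/2}\ll\rho\le1/2$. Batch learning reaches the same final distribution,
in the same well, at a cost that stays bounded as $P\to\infty$ at fixed $\alpha$
and $\nu$~\cite{gs}.

In Ref.~\cite{gs}, online Hebbian learning is evaluated by letting $\mu(t)$
change rapidly and replacing the learning force by its average $\nu\mathcal F$.
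This gives the distribution of the weights, but it omits part of the heat. The
instantaneous force has to be $\nu Px^{\mu(t)}/\sqrt N$, and its fluctuations
dissipate at a rate of about $\alpha\nu^2P$. For the two schedules treated here,
\eqref{eq:main} shows that no other single-well force avoids a loss of this
order.

The second synapse is a counter with states $k=-L,\dots,L$, where
$L\equiv\lceil\sqrt P\,\rceil$. It starts from the uniform distribution. On
seeing $x$, it moves to $k+x$ with probability
\begin{equation}
  \label{eq:counter}
  1-\frac{xk\,(xk+1)}{L(L+1)}
\end{equation}
and otherwise stays. This is a synapse with soft bounds~\cite{fusi,vanrossum}. We
realise it within \eqref{eq:langevin} by sliding narrow wells, as in a reversible
ratchet~\cite{parrondo}. For sufficiently narrow wells and a total time $2P+1$,
\begin{equation}
  \label{eq:counter-result}
  K\le4L+2,\quad \Stot<7,\quad \rho\to\frac{2(1-e^{-1})}{\sqrt3}
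\end{equation}
as $P\to\infty$. A correlation $\rho\approx0.73$ with the entire data set thus
costs less than $7k_{\mathrm B}$.

\Section{Many weights and the thermodynamic limit} Let
\begin{equation}
  \bar\Delta\equiv\frac{P^{-1}\sum_\mu|\avg{\Delta^\mu}|}{\sqrt{\avg{\vw\cdot\vw}/N}}
\end{equation}
be the mean stability in units of the root-mean-square weight. From
\eqref{eq:stability} and \eqref{eq:rho},
$\sum_\mu|\avg{\Delta^\mu}|\le\sum_n\rho_n\sqrt{P\Var w_n/N}$, so the
Cauchy--Schwarz inequality gives $P\bar\Delta^2\le\sum_n\rho_n^2$. Summing
\eqref{eq:main} over the weights yields
\begin{equation}
  \label{eq:network}
  \sum_n\Stot_n\ge\frac{\bar\Delta^2P^2}{C}-N\big((K-1)M\big)^{2/3}-N
\end{equation}
for both schedules and every set of samples. At fixed $\alpha$ and $\bar\Delta$,
the right-hand side is of order $P^2$ whenever $(K-1)M=o(P^{3/2})$.

To pass from stabilities to information, consider a single pass with
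$N,P\to\infty$ at fixed $\alpha>0$. Let all weights obey the same force, and let
the entries of the samples be independent random signs. As in the Hebbian
calculation of Ref.~\cite{gs}, we include the disorder, here samples as well as
labels, in the average that defines $\pC^\mu$. With $S(p)$ the binary entropy,
the information per label and the efficiency are
\begin{equation}
  \bar I\equiv\frac1P\sum_\mu\big[\ln2-S(\pC^\mu)\big],\qquad
  \eta\equiv\frac{P\bar I}{N\Stot}.
\end{equation}
Assume that no few weights dominate the activation, in the sense that
$\avg{w^4}/\avg{w^2}^2=o(N)$. If $K=o(\sqrt P)$ and $\bar I$ stays bounded away
from zero, then for large $P$
\begin{equation}
  \label{eq:efficiency}
  \eta\le\frac{C'}{\bar I\,P},
\end{equation}
with a universal constant $C'$. This replaces the bound $\eta\le1$. The harmonic
synapse attains the order $1/P$. For the counter, both $\bar I$ and $\eta$ stay
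bounded away from zero.

\Section{Conclusion and perspectives} A Brownian weight that accumulates $P$
labels in one pass must either produce entropy of order $P$ or have of order
$\sqrt P$ wells. Slower driving does not help, and with one well neither does
random replay. Monostable devices can perform inference
reversibly~\cite{tkachenko}, but in this learning task they pay a cost which
multistable ones avoid.

We have not optimised the constants, and, as in Ref.~\cite{gs}, the cost of the
device that applies the forces is not counted. Our proof does not cover
correlated schedules, such as repeated cycles or the nearest-neighbour random
walk over samples. For $K\ge2$ the bound becomes empty once $(K-1)M$ exceeds
$P^{3/2}$, so it remains open whether extensive replay can replace most of the
wells at low cost. The proof also uses that a weight is one-dimensional, which
raises the question of what takes the place of $K$ in a synapse with hidden
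variables.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{\large Supplemental Material\\
  The Thermodynamic Cost of Learning One Sample at a Time}

Section~\ref{sec:thermo} sets up the balances for one presentation.
Section~\ref{sec:derivation} proves inequality~\eqref{eq:main}.
Section~\ref{sec:examples} analyses the two model synapses and derives
\eqref{eq:efficiency}. The letter $C$ denotes universal constants that may change
from line to line. Under our assumptions on the force, the densities of a weight
are smooth and positive with Gaussian tails, which justifies the integrations by
parts below.

\section{Stochastic thermodynamics of one presentation}
\label{sec:thermo}

Consider a presentation of duration $\Delta t$ whose signal $x=\pm1$ is
independent of the initial weight $w_0$, which has density $p_0$. We measure time
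in units of $\Delta t$ and the weight in units of $\sqrt{\Delta t}$. This
preserves the form of \eqref{eq:langevin}, the number of wells and the entropy
production. The presentation now runs from $t=0$ to $t=1$.

Given $x=\pm1$, let $p_t^\pm$ be the density of $w_t$, let $R_t^\pm$ be its
distribution function, and let $v^\pm\equiv F(w,\pm1,t)-\partial_w\ln p_t^\pm$ be
the local mean velocity. The standard entropy balance~\cite{seifert} reads
\begin{equation}
  \label{eq:balance}
  \Sigma^\pm\equiv\int_0^1\dd t\int\dd w\;p_t^\pm(v^\pm)^2
  =S(p_1^\pm)-S(p_0)+\Delta Q^\pm .
\end{equation}
Suppose that $x$ has mean $m$, and put $\pi_\pm\equiv(1\pm m)/2$. Averaging
\eqref{eq:balance} shows that the presentation increases $\Stot$ by
$\pi_+\Sigma^++\pi_-\Sigma^-+I(w_1\!:\!x)$. The mutual information here is the
non-predictive information of Ref.~\cite{still}. For $m=0$ we call the increase
\begin{equation}
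  \label{eq:s}
  s\equiv\tfrac12(\Sigma^++\Sigma^-)+I(w_1\!:\!x).
\end{equation}
Since $I(w_1\!:\!x)=\min_q\sum_\pm\pi_\pm D_{\mathrm{KL}}(p_1^\pm\|q)$, the
increase for general $m$ is at least $(1-|m|)s$.

Let $h$ be a nondecreasing Lipschitz function. Define
$T^\pm h(w)\equiv\avg{h(w_1)\,|\,w_0=w,\,x=\pm1}$ and
$T^m\equiv\pi_+T^++\pi_-T^-$. These operators preserve this class of functions,
because two trajectories driven by the same noise do not cross and separate at
most exponentially. The signal and the noise of the presentation, as seen by $h$,
are
\begin{equation}
  a[h]\equiv\frac12\int(p_1^+-p_1^-)\,h\,\dd w,\qquad
  D[h]\equiv\big\langle\big(h(w_1)-T^0h(w_0)\big)^2\big\rangle_{m=0}.
\end{equation}

We need one more measure of spread. For a random variable $X$ with distribution
function $\Phi_X$ and an independent copy $X'$, let
\begin{equation}
  \Gamma(X)\equiv\tfrac12\avg{|X-X'|}=\int\Phi_X(1-\Phi_X)\,\dd y .
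\end{equation}
Clearly $|\Gamma(X)-\Gamma(Y)|\le\avg{|X-Y|}$ and $\Gamma(X)\le\sqrt{\Var X}$. If
$w$ has distribution function $R$, then $\Gamma(h(w))=\int R(1-R)\,\dd h$, which
is linear in the nondecreasing function $h$. So is
\begin{equation}
  G[h]\equiv G^++G^-+\int(R_1^+-R_1^-)^2\,\dd h,\qquad
  G^\pm\equiv\Gamma\big(h(w_1)\,|\,x=\pm1\big)-\Gamma\big(T^\pm h(w_0)\big).
\end{equation}

Fix the value of $x$, omit it from the notation, and let
$\psi_t(w)\equiv\avg{h(w_1)\,|\,w_t=w,\,x}$. Then $\psi_t(w_t)$ is a martingale.
With primes for $w$-derivatives, $\psi'\ge0$ and
$\partial_t\psi'=-(F\psi')'-\psi'''$, while $E\equiv R(1-R)$ obeys
$\partial_tE=-FE'+E''+2p^2$. It\^o's formula and an integration by parts give,
respectively,
\begin{equation}
  \label{eq:rates}
  \frac{\dd}{\dd t}\avg{\psi_t(w_t)^2}=2\int p\,\psi'^2\,\dd w,\qquad
  \frac{\dd}{\dd t}\Gamma(\psi_t(w_t))=2\int p^2\psi'\,\dd w .
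\end{equation}
In particular $G^\pm\ge0$. For either value of $x$ we obtain
\begin{equation}
  \label{eq:budgets}
  \int_0^1\dd t\int p\,v^2\,\dd w\le2s,\qquad
  \int_0^1\dd t\int p\,\psi'^2\,\dd w\le D,\qquad
  \int_0^1\dd t\int p^2\psi'\,\dd w\le G/2 .
\end{equation}
If $x$ has mean $m$, the distribution function of $w_1$ is
$\pi_+R_1^++\pi_-R_1^-$. Expanding and using linearity,
\begin{equation}
  \label{eq:gini-step}
  \Gamma(h(w_1))-\Gamma(T^mh(w_0))
  =\pi_+G^++\pi_-G^-+\pi_+\pi_-\int(R_1^+-R_1^-)^2\,\dd h
  \ \ge\ \frac{1-m^2}{4}\,G .
\end{equation}

Finally, we compare the two possible final states with the state at an
intermediate time $t\in(0,1)$ for $x=+1$. Let $W(u)$ and $W^\pm(u)$, $0<u<1$, be
the quantile functions of $p_t^+$ and $p_1^\pm$. Then $H\equiv\psi_t(W)$ and
$H^\pm\equiv h(W^\pm)$ are also quantile functions. Call the corresponding
distribution functions $\Phi$ and $\Phi^\pm$. We claim that
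\begin{equation}
  \label{eq:close}
  \int(W^\pm-W)^2\dd u\le4s,\quad
  \int(H^\pm-H)^2\dd u\le8D,\quad
  \int(\Phi^\pm-\Phi)^2\dd y\le2G,\quad
  \int\frac{(p_1^+-p_1^-)^2}{p_1^++p_1^-}\,\dd w\le4s .
\end{equation}
For the first two, recall that the $L^2$ distance between quantile functions is
the Wasserstein distance, the least root-mean-square distance over all couplings.
Any two of the densities $p^\pm_t$ with the same $x$ are within distance
$\sqrt{\Sigma^\pm}$~\cite{bb}, and both families start at $p_0$. This gives the
first bound. The laws of $H$ and $H^\pm$ are each within $\sqrt{2D}$ of the law
of $T^0h(w_0)$, by the definition of $D$ and Jensen's inequality. This gives the
second.

For the third, let $X$ be a conditional expectation of $Y$, and let $Y'$ be an
independent copy of $Y$. The energy-distance identity~\cite{szekely} and Jensen's
inequality give
\begin{equation}
  \int(\Phi_X-\Phi_Y)^2\,\dd y=\avg{|X-Y'|}-\Gamma(X)-\Gamma(Y)\le\Gamma(Y)-\Gamma(X).
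\end{equation}
With \eqref{eq:rates}, this shows $\int(\Phi^+-\Phi)^2\dd y\le G^+$. Also
$\int(\Phi^+-\Phi^-)^2\dd y=\int(R_1^+-R_1^-)^2\dd h$, and the third bound
follows. The fourth follows from $\ln2-S((1+r)/2)\ge r^2/2$, applied to
$r=(p_1^+-p_1^-)/(p_1^++p_1^-)$ and averaged over $w_1$.

\section{Derivation of inequality~(\ref{eq:main}) of the main text}
\label{sec:derivation}

\subsection{The signal of one presentation}

We show that, if the force has at most $K$ wells, then for every nondecreasing
Lipschitz $h$ and all $\theta,\kappa>0$,
\begin{equation}
  \label{eq:step}
  |a[h]|\le C\Big[\frac{D[h]}{\theta}+\theta s+(K-1)\theta\kappa+\frac{G[h]}{\kappa}\Big].
\end{equation}
For $K=1$ we may let $\kappa\to\infty$, which removes the last term.

Fix $t\in(0,1)$. In this subsection $p$, $v$, $F$ and $\psi$ refer to this time
and to $x=+1$, so that $p'=p(F-v)$. Put
\begin{equation}
  Z\equiv D+\theta^2s+\int p\,(\psi'^2+\theta^2v^2)\,\dd w .
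\end{equation}
The functions $\chi_i(w)\equiv(1-|w-i|)_+$, $i\in\mathbb Z$, sum to one.
Therefore
\begin{equation}
  2a=\int_0^1(H^+-H^-)\,\dd u=\sum_i\mathcal A_i,\qquad
  \mathcal A_i\equiv\int_0^1\chi_i(W)\,(H^+-H^-)\,\dd u .
\end{equation}
Call $i$ \emph{regular} if no barrier at time $t$ lies in the interior of
$I_i\equiv[i-2,i+2]$. At most $4(K-1)$ indices are not regular, and each point
lies in at most five of the $I_i$.

\medskip\noindent\emph{Regular indices.} For regular $i$ there is a point
$z\in I_i$ such that, within $I_i$, $F\ge0$ to its left and $F\le0$ to its right.
Write $[y]$ for $y$ clipped to the interval $[-\theta,\theta]$, and set
$c_i\equiv\psi(z)$ and $f\equiv[\psi-c_i]$. To the right of $z$ we have
$p'\le p|v|$. Since $f(z)=0$,
\begin{equation}
  \int_z^{i+2}pf^2\,\dd w=\int_z^{i+2}(i+2-w)\,(pf^2)'\,\dd w
  \le4\int_z^{i+2}p\,|f|\,\big(\theta|v|+2\psi'\big)\,\dd w .
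\end{equation}
The left of $z$ is treated in the same way. The Cauchy--Schwarz inequality then
gives the Hardy-type bound
\begin{equation}
  \label{eq:hardy}
  \int_{I_i}p\,[\psi-c_i]^2\,\dd w\le C\int_{I_i}p\,(\psi'^2+\theta^2v^2)\,\dd w .
\end{equation}
Let $y_i^\pm\equiv[H^\pm-c_i]$ and $U_i\equiv\{u:W(u)\in I_i\}$. Clipping does
not increase distances, so \eqref{eq:hardy} and the second bound in
\eqref{eq:close} imply
\begin{equation}
  \label{eq:y-inside}
  \sum_{i\ \mathrm{reg}}\int_{U_i}(y_i^\pm)^2\,\dd u\le CZ .
\end{equation}
If $u\notin U_i$ and $\chi_i(W^\pm(u))>0$, then $|W^\pm-W|\ge1$ at $u$. Hence the
first bound in \eqref{eq:close} gives
\begin{equation}
  \label{eq:y-outside}
  \sum_i\int_{u\notin U_i}\chi_i(W^\pm)\,\dd u\le4s\le4Z/\theta^2 .
\end{equation}

We now estimate $\sum_{i\ \mathrm{reg}}\mathcal A_i$ in three steps.

(i) Replace $H^+-H^-$ by $y_i^+-y_i^-$. This changes nothing unless
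$|y_i^+|=\theta$ or $|y_i^-|=\theta$. In that case the change is at most
\begin{equation}
  |H^+-H^-|\le\frac{(H^+-H^-)^2+(y_i^+)^2+(y_i^-)^2}{\theta}.
\end{equation}
By \eqref{eq:close} and \eqref{eq:y-inside}, the total error is at most
$CZ/\theta$.

(ii) Replace $\chi_i(W)y_i^\pm$ by $\chi_i(W^\pm)y_i^\pm$. On $U_i$ the change is
at most $|W^\pm-W|\,|y_i^\pm|\le\theta(W^\pm-W)^2+(y_i^\pm)^2/\theta$. Outside
$U_i$ it is at most $\theta\chi_i(W^\pm)$. By \eqref{eq:close},
\eqref{eq:y-inside} and \eqref{eq:y-outside}, the total error is again at most
$CZ/\theta$.

(iii) What remains is $\int(p_1^+-p_1^-)\,Y\,\dd w$, where
$Y\equiv\sum_{i\ \mathrm{reg}}\chi_i\,[h-c_i]$. Since
$Y^2\le\sum_{i\ \mathrm{reg}}\chi_i\,[h-c_i]^2$, eqs.~\eqref{eq:y-inside} and
\eqref{eq:y-outside} give $\int(p_1^++p_1^-)Y^2\,\dd w\le CZ$. By
Cauchy--Schwarz and the last bound in \eqref{eq:close}, the remaining term has
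modulus at most $C\sqrt{sZ}\le CZ/\theta$.

Together,
\begin{equation}
  \label{eq:regular}
  \Big|\sum_{i\ \mathrm{reg}}\mathcal A_i\Big|\le CZ/\theta .
\end{equation}

\medskip\noindent\emph{Indices near a barrier.} These exist only for $K\ge2$. Cut
the union of the supports of their $\chi_i$ at the integers, the barriers and the
bottoms of the wells. This gives at most $C(K-1)$ disjoint intervals $J$ of
length at most one, on each of which $F$ has a single sign. It suffices to bound
the integral of $|H^+-H^-|$ over the intervals $W^{-1}(J)$.

Let $\Sigma_J\equiv\int_Jpv^2\,\dd w$, and suppose that $F\le0$ on $J$. Then
$(\sqrt p)'\le\sqrt p\,|v|/2$, so that $p(\tilde w)\le2p(w)+\Sigma_J/2$ for
$w<\tilde w$ in $J$. The probability of the part of $J$ to the right of $w$ is
thus at most $2p(w)+\Sigma_J/2$. For $F\ge0$ the same holds for the part to the
left. In both cases,
\begin{equation}
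  \label{eq:dense}
  p(W(u))\ge\kappa/2\quad\text{if $u\in W^{-1}(J)$ is at least
  $\kappa+\Sigma_J$ from both ends of $W^{-1}(J)$.}
\end{equation}
Define the \emph{core} of $J$, possibly empty, as the set of $u\in W^{-1}(J)$ at
least $2\kappa+\Sigma_J$ from both ends. The points outside the cores have total
measure at most $C(K-1)\kappa+2\int pv^2\dd w$. Using
$|H^+-H^-|\le\theta+(H^+-H^-)^2/\theta$, they contribute at most
$C(K-1)\theta\kappa+CZ/\theta$.

On the cores we use
\begin{equation}
  \label{eq:core}
  |H^+-H^-|(u)\le H(u+\kappa)-H(u-\kappa)
  +\sum_\pm\Big\{\big(H^\pm(u)-H(u+\kappa)\big)_++\big(H(u-\kappa)-H^\pm(u)\big)_+\Big\}.
\end{equation}
The integral of $H(u+\kappa)-H(u-\kappa)$ over a core is at most $2\kappa$ times
the increase of $H$ across the $\kappa$-neighbourhood of that core. By
\eqref{eq:dense}, this increase is at most $4\kappa^{-2}\int_Jp^2\psi'\dd w$. For
the other terms, note that $H(u+\kappa)\le y<H^\pm(u)$ is equivalent to
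$\Phi^\pm(y)<u\le\Phi(y)-\kappa$. Hence
\begin{equation}
  \int_0^{1-\kappa}\big(H^\pm(u)-H(u+\kappa)\big)_+\dd u
  =\int(\Phi-\Phi^\pm-\kappa)_+\,\dd y
  \le\frac1{4\kappa}\int(\Phi-\Phi^\pm)^2\,\dd y\le\frac G{2\kappa},
\end{equation}
and likewise for the last term of \eqref{eq:core}.

Adding these contributions to \eqref{eq:regular}, we have shown for every $t$
that
\begin{equation}
  |a|\le C\Big[\frac Z\theta+(K-1)\theta\kappa
  +\frac1\kappa\Big(G+\int p^2\psi'\,\dd w\Big)\Big].
\end{equation}
Integrating over $t$ and using \eqref{eq:budgets} proves \eqref{eq:step}.

\subsection{A single pass}

From now on, $w_j$ is the weight after the $j$-th presentation, and an index $j$
marks the quantities of Section~\ref{sec:thermo} for that presentation. We write
\begin{equation}
  V\equiv\Var w_M,\qquad B\equiv\big((K-1)M\big)^{1/3},
\end{equation}
and take $\kappa=1/B$, so that $(K-1)M\kappa=B^2$. For $K=1$, all terms
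containing $B$ are absent.

In a single pass, $x^j$ is independent of $w_{j-1}$, so $\Stot=\sum_js_j$. Let
$h_M(w)\equiv w$ and $h_{j-1}\equiv T_j^0h_j$. Then $h_j(w_j)$ is a martingale
that ends at $w_M$, and $\avg{x^jw_M}=a_j[h_j]$. Orthogonality of its increments
gives $\sum_jD_j[h_j]\le V$. Summing \eqref{eq:gini-step} gives
$\sum_jG_j[h_j]\le4\sqrt V$. The sum of \eqref{eq:step} over all presentations is
therefore
\begin{equation}
  \sum_\mu|\avg{x^\mu w_M}|\le C\Big[\frac V\theta+\theta\,(\Stot+B^2)+B\sqrt V\Big].
\end{equation}
The choice $\theta^2=V/(\Stot+B^2+1)$ proves \eqref{eq:main}.

\subsection{Random replay}

Since $\rho\le1$, we may assume $B\le\sqrt P$. For $K\ge2$ this implies
$M\le P^2$.

Given the labels, the successive signals are independent with mean
$m=\sum_\mu x^\mu/P$. Write $\avg\cdot_m$ for averages given $m$, and
$\mathcal S(m)\ge0$ for the value of $\Delta S(w)+\Delta Q$ in this conditioned
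process. Let $\bar w\equiv\avg{w_M}$ and $V_m\equiv\avg{(w_M-\bar w)^2}_m$.
Conditioning reduces the final entropy and leaves the initial entropy unchanged,
so
\begin{equation}
  \label{eq:conditioned}
  \avg{\mathcal S(m)}\le\Stot,\qquad\avg{V_m}=V .
\end{equation}

Flipping one label changes $m$ into some $m'$ with $|m-m'|=2/P$. Fix such a pair
with $|m|,|m'|\le1/2$. We run the weight with bias $m$, and test it with
functions propagated backwards with bias $m'$. For a parameter $\epsilon>0$, let
$h_M$ be $w-\bar w$ clipped at $\pm1/(2\epsilon)$, and let
$h_{j-1}\equiv T_j^{m'}h_j$. Define $s_j$, $a_j$, $D_j\equiv D_j[h_j]$ and
$G_j\equiv G_j[h_j]$ with the law of $w_{j-1}$ given $m$ as the initial density.
The remark after \eqref{eq:s} gives $\sum_js_j\le2\mathcal S(m)$.

Let $f(y)\equiv\pm y+\epsilon y^2$. Since
$T^m-T^{m'}=(m-m')(T^+-T^-)/2$,
\begin{align}
  \avg{f(h_j(w_j))}_m-\avg{f(h_{j-1}(w_{j-1}))}_m
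  &=(m-m')\,a_j[f(h_j)]
   +\epsilon\,\big\langle\big(T_j^{m'}h_j^2-(T_j^{m'}h_j)^2\big)(w_{j-1})\big\rangle_m\nonumber\\
  &\ge-\frac2P\,\big|a_j[f(h_j)]\big|+\frac\epsilon2D_j .
  \label{eq:telescoping}
\end{align}
The last step uses that the kernel $T^{m'}$ dominates $T^0/2$, so its variance is
at least half that of $T^0$.

On the range of $h_j$, the slope of $\pm f$ lies in $[0,2]$. Thus $\pm f(h_j)$ is
nondecreasing and $D_j[\pm f(h_j)]\le4D_j$. The function $2h_j\mp f(h_j)$ is also
nondecreasing, so linearity and positivity of $G$ give
$G_j[\pm f(h_j)]\le2G_j$. We apply \eqref{eq:step} to $\pm f(h_j)$, sum
\eqref{eq:telescoping} over $j$, and use
$\avg{h_0(w_0)}=\avg{h_M(w_M)}_{m'}$. The two signs together yield
\begin{equation}
  \label{eq:difference}
  \big|\avg{h_M(w_M)}_m-\avg{h_M(w_M)}_{m'}\big|
  \le\epsilon V_m-\frac\epsilon2\sum_jD_j
  +\frac CP\Big[\frac1\theta\sum_jD_j+\theta\big(\mathcal S(m)+B^2\big)+B\sum_jG_j\Big].
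\end{equation}

For $K\ge2$ we still have to bound the last sum. By Jensen's inequality,
$\avg{|(T_j^m-T_j^{m'})h_j(w_{j-1})|}_m\le2\sqrt{D_j}/P$. With
\eqref{eq:gini-step} this gives
\begin{equation}
  \tfrac3{16}G_j\le\Gamma(h_j(w_j))-\Gamma(h_{j-1}(w_{j-1}))+2\sqrt{D_j}/P ,
\end{equation}
where all laws are taken given $m$. Summing over $j$,
\begin{equation}
  B\sum_jG_j\le CB\Big[\sqrt{V_m}+\frac1P\sum_j\sqrt{D_j}\Big]
  \le C\Big[\frac{V_m+\sum_jD_j}{\theta}+\theta B^2\Big(1+\frac M{P^2}\Big)\Big],
\end{equation}
and $M/P^2\le1$.

Now take $\epsilon$ to be a sufficiently large universal multiple of
$1/(P\theta)$. The total coefficient of $\sum_jD_j$ in \eqref{eq:difference} is
then negative. Removing the clipping changes $h_M(w)$ by at most
$\epsilon(w-\bar w)^2/2$. Hence
\begin{equation}
  \label{eq:flip}
  P\,\big|\avg{w_M}_m-\avg{w_M}_{m'}\big|
  \le C\Big[\frac{V_m+V_{m'}}\theta+\theta\big(\mathcal S(m)+B^2\big)\Big].
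\end{equation}

Finally, let $m'$ arise from flipping $x^\mu$. It has the same law as $m$, and
$\avg{x^\mu w_M}=\frac12\avg{x^\mu(\avg{w_M}_m-\avg{w_M}_{m'})}$. By Hoeffding's
inequality, $|m|$ or $|m'|$ exceeds $1/2$ with probability at most $4e^{-P/8}$.
By Cauchy--Schwarz, this event contributes at most
$2e^{-P/16}\sqrt V\le C\sqrt V/P$. On its complement we average \eqref{eq:flip}
using \eqref{eq:conditioned}. Summing over $\mu$ gives
\begin{equation}
  \sum_\mu|\avg{x^\mu w_M}|\le C\Big[\frac V\theta+\theta\,(\Stot+B^2)+\sqrt V\Big].
\end{equation}
The same choice of $\theta$ as before completes the proof of \eqref{eq:main}.

\section{The model synapses and the thermodynamic limit}
\label{sec:examples}

\subsection{The harmonic synapse}

Let $y\equiv\nu/\sqrt N$, show sample $\mu$ during $[(\mu-1)/P,\mu/P)$, and
choose
\begin{equation}
  A_\mu=\frac{y\,e^{1-\mu/P}}{1-e^{-1/P}}\le e\,yP .
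\end{equation}
Given the labels, the weight stays Gaussian with unit variance and mean
$\sum_\mu b_\mu(t)x^\mu$. The coefficient $b_\mu$ vanishes before presentation
$\mu$, obeys $\dot b_\mu=A_\mu-b_\mu$ during it, and obeys $\dot b_\mu=-b_\mu$
afterwards. Thus $b_\mu(1)=y$, which gives the value of $\rho$ in
\eqref{eq:harmonic}.

We have $|\dot b_\mu|\le eyP$ during presentation $\mu$ and $|\dot b_\mu|\le ey$
at other times. The local mean velocity given all labels is
$\sum_\mu\dot b_\mu x^\mu$. The entropy balance given all labels, together with
$Py^2=\alpha\nu^2$, therefore yields
\begin{equation}
  \Stot=\int_0^1\sum_\mu\dot b_\mu^2\,\dd t+I(w\!:\!x^1,\dots,x^P)
  \le e^2\alpha\nu^2(P+1)+\tfrac12\ln(1+\alpha\nu^2)\le16\,\alpha\nu^2P .
\end{equation}
This is \eqref{eq:harmonic}.

\subsection{The counter}

\emph{The discrete chain.} Let $\lambda\equiv1/[L(L+1)]\le1/P$. If $k$ is
uniform, then $\avg{k^2}=1/(3\lambda)$, and one step of \eqref{eq:counter} with
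signal $x$ produces the distribution
\begin{equation}
  p(k\,|\,x)=\frac{1+2\lambda xk}{2L+1}.
\end{equation}
The uniform law is thus preserved on average over $x$. After the step,
$\avg{xk}=2/3$ and $I(k\!:\!x)\le\avg{(2\lambda k)^2}=4\lambda/3$. The mean
displacement from $k$, averaged over $x$, is $-\lambda k$. The final state
therefore satisfies
\begin{equation}
  \label{eq:counter-corr}
  \avg{x^\mu k_P}=\tfrac23(1-\lambda)^{P-\mu}.
\end{equation}
We place state $k$ at $w=\delta k$ with $\delta\equiv\sqrt{3\lambda}$, which makes
the variance one. Since $\lambda P\to1$, summing \eqref{eq:counter-corr} gives
the limit of $\rho$ in \eqref{eq:counter-result}.

\medskip\noindent\emph{The force.} We prescribe the density and solve for the
force, as in escorted driving~\cite{vj}. Let
$p_t(w)=\sum_{c=1}^rq_c\,\phi_\omega(w-z_c)$ be a mixture of Gaussians with fixed
probabilities $q_c>0$, moving centres $z_c(t)$ and a common, nonincreasing width
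$\omega(t)$. It solves the Fokker--Planck equation for $F=v+\partial_w\ln p_t$,
where
\begin{equation}
  \label{eq:escort}
  v=\frac1{p_t}\sum_cq_c\,\phi_\omega(w-z_c)\Big[\dot z_c+\frac{\dot\omega}\omega(w-z_c)\Big],
  \qquad\int p_tv^2\,\dd w\le\sum_cq_c\dot z_c^2+\dot\omega^2 .
\end{equation}
The inequality is Jensen's. This force has bounded $w$-derivatives. Up to a
positive factor, it is a sum of at most $r$ exponentials in $w$ with coefficients
of degree one, so it has at most $2r-1$ real zeros~\cite{polya}. It points
inwards at infinity, and hence has at most $r$ wells.

The protocol begins with a preparation of unit duration, which ignores the signal
and counts as part of the first presentation. It uses $2L+1$ equally likely
centres $z_k=\delta kt$, while the width decreases linearly from $1$ to a small
final value $\omega$. By \eqref{eq:escort}, it adds at most $2$ to $\Sigma^\pm$.

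Each presentation then has two stages of unit duration. In the first, the mixture
is held fixed. In the second, there is one component for each possible transition
$k\to k'$ of the chain under the current signal. It has the probability of that
transition, and its centre moves at constant speed from $\delta k$ to
$\delta k'$. There are at most $4L+2$ components. The two stages add at most
$\delta^2=3\lambda$ to $\Sigma^\pm$. They end with $w$ distributed as $\delta k'$
plus independent Gaussian noise, so $I(w\!:\!x)\le4\lambda/3$. Averaged over $x$,
this is the mixture with which the next presentation starts. By \eqref{eq:s},
\begin{equation}
  \Stot\le2+P\big(3\lambda+\tfrac43\lambda\big)<7
\end{equation}
for every $\omega\in(0,1]$.

\medskip\noindent\emph{Convergence to the chain.} It remains to check that the
trajectories follow the chain as $\omega\to0$ at fixed $P$. During a holding
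stage, the force within $\delta/4$ of $\delta k$ is $-(w-\delta k)/\omega^2$ up
to an error exponentially small in $\omega^{-2}$. An Ornstein--Uhlenbeck process
with this force, started within $\delta/8$ of $\delta k$, stays within $\delta/4$
with probability tending to one. Its final law approaches
$\phi_\omega(w-\delta k)$ in total variation, uniformly in the starting point.
Girsanov's theorem transfers both statements to the weight. After holding, the
weight therefore depends on its past only through $k$, up to a vanishing error.

During the first half of a moving stage, group the centres by their origin $k$.
During the second half, group them by their destination $k'$. In each half,
different groups stay at least $\delta/2$ apart. At distances between $\delta/16$
and $\delta/8$ outside the interval spanned by a group, the force points back to
it and is of order $\omega^{-2}$. The probability of leaving a group thus tends
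to zero. At half time, all centres are at least $\delta/2$ apart. With
probability tending to one, the nearest centre at that time determines both $k$
and $k'$, and it is centre $c$ with limiting probability $q_c$.

The transition probabilities hence converge to \eqref{eq:counter}. By the Markov
property, the final weight converges in law to $\delta k_P$ for each sequence of
signals. Its marginal law has a bounded fourth moment, so the correlations
converge as well. Taking $\omega$ small enough for each $P$ proves
\eqref{eq:counter-result}.

\subsection{Information in the thermodynamic limit}

Consider a single pass with a common force and random samples. The signs
$x_n^\mu$ are then independent of each other and of the labels. Hence
$\sqrt N\Delta^\mu$ is a sum of $N$ independent, identically distributed terms
with mean $a_\mu\equiv\avg{x^\mu w}$ and second moment $q\equiv\avg{w^2}$. Also,
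$\ln2-S(\pC^\mu)$ is the mutual information between the true and the predicted
label. We claim that, uniformly in $\mu$,
\begin{equation}
  \label{eq:info}
  \ln2-S(\pC^\mu)\le|2\pC^\mu-1|=|\avg{\tanh(\Delta^\mu/2)}|
  \le2|a_\mu|\sqrt{N/q}+o(1).
\end{equation}
The first step follows from the concavity of $S$. The last is trivial if
$Na_\mu^2\ge q/4$. Otherwise each term has variance at least $3q/4$ and third
absolute central moment at most $8\sqrt{q\avg{w^4}}$. By the Berry--Esseen
theorem, the distribution function of $\Delta^\mu$ is then within
$C\sqrt{\avg{w^4}/(Nq^2)}=o(1)$ of that of the Gaussian with the same mean and
variance. As $\tanh$ is bounded and monotone, we may use this Gaussian. For an
odd function bounded by one, the modulus of a Gaussian average is at most the
modulus of the mean divided by the standard deviation. This proves
\eqref{eq:info}.

Averaging \eqref{eq:info} over $\mu$ and using $q\ge\Var w$ gives
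$\bar I\le2\rho/\sqrt\alpha+o(1)$. Suppose that $K=o(\sqrt P)$ and that $\bar I$
stays bounded away from zero. Then \eqref{eq:main} implies
$\Stot\ge\alpha\bar I^2P/C$ for large $P$, which is \eqref{eq:efficiency}.

The same Gaussian approximation applies to the two model synapses. For the
harmonic synapse, $\Delta^\mu$ has mean $\nu$ and limiting variance
$1+\alpha\nu^2$, as in Ref.~\cite{gs}. For the counter with sufficiently small
$\omega$, the variance tends to one, and by \eqref{eq:counter-corr} the mean is
at least $2/(e\sqrt{3\alpha})-o(1)$ for every $\mu$. In both cases $\bar I$ stays
bounded away from zero. With \eqref{eq:harmonic}, \eqref{eq:counter-result} and
\eqref{eq:efficiency}, the efficiency is of order $1/P$ for the harmonic synapse
and bounded away from zero for the counter.

\end{document}
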